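# THE THRESHOLD FOR PROPER BAYES MINIMAX ESTIMATION OF A NORMAL MEAN WITH UNKNOWN VARIANCE: SPHERICAL ESTIMATORS, AND ARBITRARY PRIORS IN LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X\sim N_p(\theta,vI)$ and $S\sim v\chi_n^2$ be independent, where $p\ge3$, $n\ge1$, and both $\theta$ and $v$ are unknown. We estimate $\theta$ under the loss $\eta\|\delta-\theta\|^2$, where $\eta=1/v$. The estimator $X$ is minimax with constant risk $p$, so an estimator is minimax when its risk never exceeds $p$.

For known variance, Strawderman [8] found proper Bayes minimax estimators when $p\ge5$. In [9] he excluded spherically symmetric ones for $p=3,4$, and reported that Brown had removed the symmetry assumption (see [2]). He left open the case in which the covariance is partly unknown.

For the present model he later gave a construction [10] which works when

$$(p-4)(n-2)>8. \tag{1}$$

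Further proper Bayes minimax estimators appear in [11]. Maruyama and Strawderman [5] meet condition (1) again for priors which are proper given $v$. In [6] they obtain admissible minimax estimators for $p=3,4$ from improper priors. These papers give sufficient conditions for particular families of priors. They do not decide whether proper Bayes minimax estimators can exist when (1) fails.

We prove two converses.

* For every $p\ge3$ and $n\ge1$, a *spherically symmetric* proper Bayes minimax estimator, that is, one of the form $a(\|X\|^2,S)X$, exists if and only if (1) holds.
* There is an $n_0$ such that for $n\ge n_0$ and $p=3,4$, *no proper prior of any kind* has a minimax Bayes estimator. The proof gives no numerical value for $n_0$.

Neither result assumes scale equivariance, regularity of the prior, or any bound on the unbiased estimate of risk.

Section 2 reviews existence. Section 3 obtains a sharp bound on the bias of a spherically symmetric minimax estimator, and Section 4 deduces the first result from it. Section 5 proves the second result by a different method. Throughout,

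$$q=p-2,\qquad c=\frac{2q}{n+2},\qquad \beta=cn,$$

so that (1) is equivalent to $\beta>p$.

## 2. The case $(p-4)(n-2)>8$

For a proper prior $G$ on $(\theta,v)$, put

$$M(x,s)=\int\eta^{(p+n)/2}\exp\{-\tfrac12\eta(\|x-\theta\|^2+s)\}\,dG .$$

This function is positive and smooth for $s>0$. The Bayes risk is at most $p$, and the Bayes estimator is almost everywhere equal to

$$\delta=x+g,\qquad g=\frac{\nabla\log M}{\hat\eta},\qquad \hat\eta=-2\,\partial_s\log M. \tag{2}$$

Here $\hat\eta$ is the posterior mean of $\eta$. It is positive and nonincreasing in $s$.

The following construction is that of [10], up to the choice of constants. Let $\lambda$ and $\eta$ be independent, with densities $a\lambda^{a-1}$ on $(0,1)$ and $a\eta^{-a-1}$ on $(1,\infty)$. Given these, let $\theta\sim N_p(0,(1-\lambda)(\lambda\eta)^{-1}I)$. With $F=\|x\|^2/s$, formula (2) gives $g=-\tau(F,s)x/F$. Here $\tau$ is the mean of the density on $(0,F)$ proportional to

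$$w^{A-1}(1+w)^{-B}\,T(s+sw),\qquad T(u)=\int_u^\infty t^{B-1}e^{-t/2}dt,$$

where $A=p/2+a$ and $B=(p+n)/2+1-a$.

The function $\tau$ increases with $F$. Since

$$-uT'(u)/T(u)=\Big[\int_1^\infty t^{B-1}e^{-u(t-1)/2}dt\Big]^{-1}$$

increases with $u$, the densities have monotone likelihood ratio in $s$, and $\tau$ decreases with $s$. Letting $s\to0$ and $F\to\infty$ gives $\tau\le(p+2a)/(n-4a)$ for $a<n/4$. Under (1), this is at most $c$ when $a$ is small. Integration by parts shows that the risk is

$$p+E\big[F^{-1}\{(n+2)\tau^2-2q\tau+4\tau(S\tau_s-F\tau_F)-4F\tau_F\}\big]\le p .$$

Thus (1) is sufficient.

## 3. A sharp bound for the bias of spherically symmetric minimax estimators

Let $\delta=X+g$ be any minimax estimator, and let $b(\theta,v)=E_{\theta,v}\,g$ be its bias. Since the model is an exponential family, $b$ is smooth and may be differentiated under the integral sign. Expanding the risk gives

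$$\eta E_{\theta,v}\|g\|^2+2\operatorname{div}b\le0. \tag{3}$$

The triangle inequality gives $\eta E\|g\|^2\le4p$. Hence $\|b\|\le2\sqrt{pv}$, and $b$ is Lipschitz in $\theta$ with constant $2\sqrt p$.

Suppose now that $\delta$ is spherically symmetric. With $r=\|\theta\|$, write

$$b(\theta,v)=-v\,\psi(r,v)\,\theta/r^2 .$$

Theorem 1 of [9] states that $0\le\psi\le2q$ for a spherically symmetric minimax estimator when the variance is known. Applied for each fixed $v$ to $E(\delta\mid X)$, it gives the same bounds here.

To improve the upper bound we let $v$ vary. As in [4], [7] and [9], we use an information inequality. Expanding $\|g+cS\theta/r^2\|^2\ge0$ gives

$$\eta E\|g\|^2\ge-\frac{2c}{r^2}\,\theta\cdot\eta E(Sg)-\frac{2q\beta v}{r^2}. \tag{4}$$

The first term on the right is determined by the bias. Indeed,

$$2v\,b_v=E\,g(\eta\|X-\theta\|^2-p+\eta S-n),\qquad v\Delta b=E\,g(\eta\|X-\theta\|^2-p),$$

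so that $\eta E(Sg)=nb+2vb_v-v\Delta b$. In terms of $\psi$,

$$-\theta\cdot\eta E(Sg)=v\Big[(n+2)\psi+2v\psi_v-v\Big(\psi_{rr}+\frac{p-3}{r}\psi_r\Big)+\frac{2qv}{r^2}\psi\Big],$$

$$\operatorname{div}b=-v(q\psi+r\psi_r)/r^2 .$$

Substitute these in (3) and (4), multiply by $r^2/2v$, and discard the nonnegative term $2cqv\psi/r^2$. The result is

$$q(\psi-\beta)\le\mathcal L\psi,\qquad \mathcal L=cv\Big(\partial_r^2+\frac{p-3}{r}\partial_r\Big)+r\partial_r-2cv\,\partial_v. \tag{5}$$

**THEOREM 1.** *Every spherically symmetric minimax estimator satisfies*

$$0\le\psi(r,v)\le\beta=\frac{2(p-2)n}{n+2}\qquad(r>0,\ v>0).$$

*The constant $\beta$ cannot be reduced.*

PROOF. Let $w=2\log(1+r^2+v)-\log v$. Then $w\ge0$, and $\mathcal Lw\le C$ for some constant $C>0$. Fix $\varepsilon>0$ and suppose that $\psi-\varepsilon w$ is positive somewhere.

The function $\psi$ is bounded and $\psi\le2r\sqrt{p/v}$. Also $w\to\infty$ as $r\to\infty$, $v\to0$ or $v\to\infty$. Hence $\psi-\varepsilon w$ attains its maximum in $(0,\infty)^2$. At that point $\mathcal L(\psi-\varepsilon w)\le0$, so (5) gives $\psi\le\beta+\varepsilon C/q$ there. In every case, therefore, $\psi-\varepsilon w\le\beta+\varepsilon C/q$ everywhere. Now let $\varepsilon\to0$.

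The estimator $(1-cS/\|X\|^2)X$ has risk identically $p$. For it, $\psi=\beta E(\theta\cdot X/\|X\|^2)$, which tends to $\beta$ as $r\to\infty$. ∎

## 4. Nonexistence of spherically symmetric estimators when $(p-4)(n-2)\le8$

Let $\delta$ be spherically symmetric, minimax, and Bayes for a proper prior $G$. Following the plan of [9], we turn the bias bound into a lower bound for a smoothed version of $G$. The argument there uses the fact that $g$ is a gradient. By (2) this need not hold here, and we use exponential tilting instead.

For $y\in R^p$, put $k_y(x,s)=\exp\{-\frac12(\|x-y\|^2+s)\}$. With $\kappa=\eta/(\eta+1)$,

$$K_y:=E_{\theta,v}\,k_y=\kappa^{(p+n)/2}\exp\{-\tfrac12\kappa\|\theta-y\|^2\}.$$

Weighting the distribution of $(X,S)$ by $k_y/K_y$ changes its parameters to $\theta_y=\kappa\theta+(1-\kappa)y$ and $1-\kappa$. Since $\eta(1-\kappa)=\kappa\le1$, Theorem 1 gives

$$\Gamma_y:=\eta E_{\theta,v}(k_y\,y\cdot g)=K_y\,\eta\,y\cdot b(\theta_y,1-\kappa),\qquad |\Gamma_y|\le\beta K_y\frac{\|y\|}{\|\theta_y\|}. \tag{6}$$

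In this section $r=\|y\|$, and a bar denotes the average over the sphere $\|y\|=r$. Put $m(r)=\int\bar K\,dG$. Because $\int K_y\,dy\le(2\pi)^{p/2}$,

$$\int_0^\infty m(r)\,r^{p-1}dr<\infty. \tag{7}$$

**LEMMA 1.** *We have $rm'(r)=\int\bar\Gamma\,dG$.*

PROOF. No moment of $\eta$ is assumed finite, so we first cut off small values of $S$. For $\Lambda\ge0$, let

$$\Gamma_y^\Lambda=\eta E(k_ye^{-\Lambda S/2}\,y\cdot g)=a_\Lambda K_y\,\eta\,y\cdot b^\Lambda(\theta_y),\qquad a_\Lambda=\Big(\frac{\eta+1}{\eta+1+\Lambda}\Big)^{n/2}.$$

Here $b^\Lambda$ is the convolution of $b(\cdot,(\eta+1+\Lambda)^{-1})$ with the centered normal distribution of covariance $[(\eta+1)^{-1}-(\eta+1+\Lambda)^{-1}]I$.

Thus $b^\Lambda$ has Lipschitz constant $2\sqrt p$ and vanishes at $0$. Theorem 1 and the superharmonicity of $1/\|\theta\|$ give $\|b^\Lambda(\theta)\|\le\beta(1-\kappa)/\|\theta\|$. It follows that

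$$\eta\|b^\Lambda(\kappa\theta)\|\le\beta/\|\theta\|,\qquad \eta\|b^\Lambda(\theta_{\pm y})-b^\Lambda(\kappa\theta)\|\le2\sqrt p\,r .$$

Also $|K_y-K_{-y}|=(K_y+K_{-y})|\tanh(\kappa\theta\cdot y)|$. Therefore

$$|\Gamma_y|\le K_y\big(\beta r/\|\theta\|+2\sqrt p\,r^2\big), \tag{8}$$

$$|\Gamma_y^\Lambda+\Gamma_{-y}^\Lambda|\le a_\Lambda(\beta+2\sqrt p)\,r^2(K_y+K_{-y}). \tag{9}$$

Let $T=y(k_y-k_{-y})(1-e^{-\Lambda S/2})$. Since $\|T\|^2\le r^2\Lambda S/2$, the quantity $\eta E\|T\|^2$ is bounded. The Bayes risk of $\delta+tT$ is thus finite and is least at $t=0$. Hence

$$\int\eta E[(g+X-\theta)\cdot T]\,dG=0 .$$

A direct calculation gives $\eta E[k_ye^{-\Lambda S/2}y\cdot(X-\theta)]=-a_\Lambda\,y\cdot\nabla_yK_y$. So

$$\int\big(\Gamma_y+\Gamma_{-y}-\Gamma_y^\Lambda-\Gamma_{-y}^\Lambda\big)dG=\int(1-a_\Lambda)\,y\cdot\nabla_y(K_y+K_{-y})\,dG .$$

As $\Lambda\to\infty$ we have $a_\Lambda\to0$. Dominated convergence applies by (9) and the boundedness of $\nabla_yK_y$. Averaging the limit over the sphere proves the lemma. ∎

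**LEMMA 2.** *There is a constant $C$ such that, for $2<d<r$,*

$$-rm'(r)\le\frac{\beta r}{r-d}\,m(r)+Cr^2e^{-(d-2)^2/2}. \tag{10}$$

PROOF. Fix $(\theta,v)$, and call a point $y$ of the sphere *near* if $\kappa\|\theta-y\|\le d$. For such a point $\|\theta_y\|\ge r-d$, and (6) gives $|\Gamma_y|\le\beta rK_y/(r-d)$.

If $\|\theta\|\ge1$ and $y$ is not near, then $K_y\le e^{-d^2/2}$, and (8) gives $|\Gamma_y|\le Cr^2e^{-d^2/2}$.

If $\|\theta\|<1$ and some point is not near, then $\kappa(r+1)>d$. In that case $\kappa\|\theta-y\|\ge\kappa(r-1)>d-2$ on the whole sphere. Hence $K_y\le e^{-(d-2)^2/2}$ there, and (9) with $\Lambda=0$ bounds $\bar\Gamma$.

In all cases $|\bar\Gamma|\le\beta r\bar K/(r-d)+Cr^2e^{-(d-2)^2/2}$. Now apply Lemma 1. ∎

We use (10) twice. The prior gives positive mass to some compact set, on which $\kappa$ is bounded away from $1$. So for some $\gamma\in(0,1)$ we have $m(r)\ge e^{-\gamma^2r^2/2}$ for all large $r$. Taking $d=\gamma'r$ with $\gamma<\gamma'<1$ shows that $-rm'/m$ is bounded above for large $r$. Hence $m$ decreases no faster than some power of $r$.

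Next take $d=\sqrt r$. The last term of (10) is now negligible relative to $m$, and

$$-(\log m)'(r)\le\beta/r+O(r^{-3/2}).$$

Thus $\liminf_{r\to\infty}r^\beta m(r)>0$. By (7) this forces $\beta>p$. Together with Section 2, this proves the first main result.

**THEOREM 2.** *Let $p\ge3$ and $n\ge1$. A spherically symmetric proper Bayes minimax estimator exists if and only if $(p-4)(n-2)>8$.*

## 5. Nonexistence for arbitrary priors in three and four dimensions when $n$ is large

Without symmetry, the prior can favor different variances in different directions, and the preceding argument fails. We work instead with an average of $\log M$, at a scale where a penalized version of that average is largest.

Let $p$ be $3$ or $4$. Suppose that for infinitely many $n$ there is a proper prior $G$, depending on $n$, whose Bayes estimator (2) is minimax. We take $n$ large and put $\varepsilon=\sqrt{2/n}$. In this section $C$ denotes constants depending only on $p$, while $C_G$ may also depend on $n$ and $G$. From the definition of $M$,

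$$|\log M(x,s)|\le C_G(1+\|x\|^2+s+|\log s|),\qquad \int s^{n/2}M(x,s)\,dx\le C_G. \tag{11}$$

We begin with two facts about convex functions. For $v>0$, $|j|\le2$ and a real constant $a$, define

$$\sigma(y)=(ve^{\varepsilon y})^{1/2},\qquad h(x,y)=\log M(x,n\sigma(y)^2)+jy/\varepsilon+a\qquad(y\in R). \tag{12}$$

With $\hat\eta$ and $g$ evaluated at $(x,n\sigma^2)$, and with $\nabla$ acting on $x$,

$$\nabla h=\hat\eta g,\qquad h_y=(j-\sigma^2\hat\eta)/\varepsilon. \tag{13}$$

Let $h^*(x,y)$ be the average of $|h|$ over the set $\{\|x'-x\|\le\sigma(y),\ |y'-y|\le1\}$.

**LEMMA 3.** *We have $|h|+|h_y|+\sigma\|\nabla h\|\le C(1+h^*)$.*

PROOF. After changing $v$ and $a$, it suffices to consider a point $(x,0)$. Write nearby points as $(x+\sqrt v\,z,\,y)$, and put

$$t=(e^{\varepsilon y}-1)/\varepsilon+\varepsilon\|z\|^2/2 .$$

The exponent in the definition of $M$ is affine in $(z,t)$, so $\log M$ is convex in $(z,t)$. Hence $h$ is a convex function of $(z,t)$ plus $j(y-t)/\varepsilon$. On the set $\{\|z\|\le1,|y|\le1\}$ the latter term is bounded by $C$, and it vanishes with its gradient at the origin.

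On this set the map $(z,y)\mapsto(z,t)$ has Jacobian $e^{\varepsilon y}$, and its image contains the ball of radius $1/2$. Its derivative at the origin is the identity. Finally, the value and gradient of a convex function at the center of this ball are bounded by $C$ times its mean absolute value on the ball. ∎

**LEMMA 4.** *Let $Y_0$ be standard normal. Let $L$ be convex, with $E|L(Y_0)|<\infty$ and*

$$EL(Y_0+u)-EL(Y_0)\le u^2/2\quad\text{for all real }u .$$

*Then $EL'(Y_0)^2\le9\pi/8$.*

PROOF. Letting $u\to0$ from both sides gives $EL'(Y_0)=0$. Averaging over $u\sim N(0,3)$ gives $EL(2Y_0)-EL(Y_0)\le3/2$.

Let $\nu$ be the nonnegative measure $L''$. The derivative in $t$ of $E(tY_0-a)_+$ is $(2\pi)^{-1/2}e^{-a^2/2t^2}$, and the same is true of $E(a-tY_0)_+$. Since $\int_1^2t^{-2}dt=1/2$, Jensen's inequality yields

$$\frac32\ge\frac1{\sqrt{2\pi}}\int\!\!\int_1^2e^{-a^2/2t^2}\,dt\,d\nu(a)\ge\frac1{\sqrt{2\pi}}\int e^{-a^2/4}\,d\nu(a).$$

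The classical comparison of a square with its inscribed disc gives $P(|Y_0|<|a|)^2\ge1-e^{-a^2/2}$. So the indicator of $\{Y_0>a\}$ has standard deviation at most $\frac12e^{-a^2/4}$. By Minkowski's inequality, $L'(Y_0)$ has standard deviation at most $\frac34\sqrt{2\pi}$. ∎

We next derive the inequality which takes the place of (5). For $0<v\le r^2/2$, let $\mathbf E$ denote expectation when $X\sim N_p(0,r^2I)$ and $S\sim v\chi_n^2$ are independent. Define

$$\varphi(r,v)=\mathbf E\log\{S^{n/2}M(X,S)\},\qquad \omega(r,v)=-\eta\,\mathbf E(X\cdot g),\qquad \Theta=\varphi+\omega/q .$$

The term $\omega/q$ is a corrector, in the spirit of the perturbed test function method [3]. Put also

$$\rho=\hat\eta/\eta,\qquad U=\eta\Big(\|X\|g+\frac{cSX}{\|X\|}\Big),\qquad H=\eta(X\cdot g+cS),\qquad W=\mathbf E\|U\|^2 .$$

Then $|H|\le\|U\|$ and $\mathbf EH=\beta-\omega$.

**LEMMA 5.** *We have $0\le\omega\le2p$ and $\Theta+p\log r\le C_G$. With $\mathcal D=r\partial_r-2cv\partial_v$,*

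$$\mathcal D\Theta\ge-\beta+\mathbf E[(\rho-1)H]+\frac W{2q}-\frac{4p^2v}{r^2}. \tag{14}$$

PROOF. Integrate (3) against the $N_p(0,(r^2-v)I)$ density and integrate by parts. This gives $r^2\eta^2\mathbf E\|g\|^2\le2\omega$. By Schwarz's inequality, $0\le\omega\le2p$. Jensen's inequality and (11) give $\varphi+p\log r\le C_G$.

Now integrate (3) against $\|\theta\|^2$ times the same density. The convolution of this weight with $N_p(0,vI)$ is proportional to $\|x\|^2+\alpha r^2$ times the $N_p(0,r^2I)$ density, where $\alpha=pv/(r^2-v)$. We obtain

$$\tfrac12\eta^2\mathbf E\|X\|^2\|g\|^2\le\eta\,\mathbf E[(2-\|X\|^2/r^2)X\cdot g]+\alpha\omega .$$

Differentiating the densities in the definition of $\omega$, and then using the last inequality, gives

$$\mathcal D\omega=-\eta\,\mathbf E[(\|X\|^2/r^2-2+q-c\eta S)X\cdot g]\ge\tfrac12W-q\,\mathbf EH-\alpha\omega .$$

By (2), $r\varphi_r=\mathbf E(\hat\eta\,X\cdot g)$ and $2v\varphi_v=n-\mathbf E(\hat\eta S)$. Lemma 3 and (11) justify these differentiations. Thus $\mathcal D\varphi=\mathbf E(\rho H)-\beta$, and (14) follows. ∎

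We now choose the scale. Let $P(t)=\frac12\max(t,0)^2-t/n^2$, and maximize

$$\Theta(r,v)+(p-n^{-2})\log r-P(\log v)$$

over $r\ge e^n$, $0<v\le r^2/2$. By Lemma 5 the maximum is attained. From now on $(r,v)$ is a maximizing point, and $\lambda=P'(\log v)\ge-n^{-2}$.

Since $v\varphi_v\le n/2$, comparison with the point $(r,v/e)$ gives $\lambda\le n/2+2p+1/2$. Hence $v\le e^n$ and $v/r^2\le e^{-n}$. In particular $v$ is an interior point of its range, and

$$\mathcal D\Theta\le-p+n^{-2}-2c\lambda .$$

Put

$$j=1-2\lambda/n,\qquad V=\mathbf E(\rho-j)^2 .$$

Then $-C/n\le j\le1+2n^{-3}$. Moreover,

$$(j-1)\mathbf EH=-2c\lambda+2\lambda\omega/n\ge-2c\lambda-Cn^{-3}.$$

So (14) and Schwarz's inequality give

$$p-\beta+\frac W{2q}\le\sqrt{VW}+\frac C{n^2},\qquad\text{and hence}\qquad p-\beta\le\frac{qV}2+\frac C{n^2}. \tag{15}$$

It remains to show that $V$ is too small for (15) to hold.

Write $S=nve^{\varepsilon Y}$. The density of $Y$ is proportional to $\exp\{-(e^{\varepsilon y}-1-\varepsilon y)/\varepsilon^2\}$. It is at most $Ce^{-|y|}$, and it converges locally uniformly to the standard normal density.

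Define $h$ by (12), with the present $v$ and $j$, and choose $a$ so that $\mathbf Eh(X,Y)=0$. Let $\bar h(y)=\mathbf Eh(X,y)$. Comparing the maximizing point with $(r,ve^{\varepsilon u})$, and using $P''\le1$, we get

$$\mathbf E\bar h(Y+u)\le\frac{\omega(r,v)-\omega(r,ve^{\varepsilon u})}q+\frac{\varepsilon^2u^2}2\qquad(u\le1/\varepsilon). \tag{16}$$

Both (15) and (16) are unaffected by a change in the unit of length. We may therefore assume that $r=1$ and $v\le e^{-n}$.

Regard $\rho$ and $U$ as functions of $(x,y)$, and put

$$Z(x,y)=\frac{j-\rho}\varepsilon=j\,\frac{1-e^{-\varepsilon y}}\varepsilon+e^{-\varepsilon y}h_y. \tag{17}$$

Then $Z$ is nondecreasing in $y$, and $V=\varepsilon^2\mathbf EZ^2$.

Let $\mu(x)=2^{-p}\exp(-\sum|x_i|)$. The ratio of the standard normal density to $\mu$ is bounded and tends to zero at infinity. For integers $k$, put

$$I_k=\int_{k-1}^{k+1}\!\!\int\|\nabla h\|^2\mu\,dx\,dy,\qquad Q_k=\int_{k-1}^{k+1}\!\!\int h^2\mu\,dx\,dy .$$

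**LEMMA 6.** *The following bounds hold.*

(a) *$|\bar h(y)|\le Ce^{|y|/8}$ for all $y$.*

(b) *$I_k+Q_k\le Ce^{|k|/4}$ for $k\le2/\varepsilon$.*

(c) *$\int_k^{k+1}\!\int Z^2\mu\,dx\,dy\le Ce^{|k|/2}$ for all $k$.*

PROOF. (a) The function $\bar h(y)-jy/\varepsilon$ is convex and decreasing in $e^{\varepsilon y}$. We have $\mathbf Ee^{\varepsilon Y}=1$ and $|\mathbf EY|\le C\varepsilon$, so Jensen's inequality gives $\bar h(u)\le\mathbf E\bar h(Y+u)+C$. By (16), $\bar h(u)\le C(1+u^2)$ for $u\le1/\varepsilon$. This extends to all $u$ because $\bar h'\le2/\varepsilon$.

Since $\mathbf E\bar h(Y)=0$, it follows that $\mathbf E|\bar h(Y)|\le C$. The proof of Lemma 3, with $z$ omitted, then gives $|\bar h(0)|+|\bar h'(0)|\le C$. By convexity,

$$\bar h(y)\ge\bar h(0)+\bar h'(0)\frac{e^{\varepsilon y}-1}\varepsilon-j\,\frac{e^{\varepsilon y}-1-\varepsilon y}{\varepsilon^2}\ge-C(1+y^2)e^{\varepsilon|y|}.$$

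This proves (a).

(b) The density $\mu$ satisfies the Poincaré inequality $\operatorname{Var}_\mu f\le4\int\|\nabla f\|^2\mu\,dx$; see [1]. The normal mean of $f$ differs from its mean under $\mu$ by at most $C(\operatorname{Var}_\mu f)^{1/2}$. So (a) gives

$$Q_k\le CI_k+Ce^{|k|/4}. \tag{18}$$

Fix $k\le2/\varepsilon$ and let $\sigma=\sigma(k)$, which is at most $1$. Let $\chi$ be square integrable with square integrable gradient. Integrate (3), at variance $\sigma^2$, against $\chi^2$. Integration by parts and Schwarz's inequality give

$$\int\chi(\theta)^2\,\sigma^{-4}E_{\theta,\sigma^2}\|g\|^2\,d\theta\le16\int\|\nabla\chi\|^2d\theta. \tag{19}$$

Let $J(\theta)$ be $1$ plus $\varepsilon$ times the average of $|h|$ over $\{\|x-\theta\|\le2\sigma,\ |y-k|\le1\}$. By (13) and Lemma 3, $\sigma^2\hat\eta(x,n\sigma^2)\le CJ(\theta)$ whenever $\|x-\theta\|\le\sigma$. As $\hat\eta$ is nonincreasing in $s$,

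$$\|\nabla h\|\le CJ(\theta)\sigma^{-2}\|g\|\quad\text{on}\quad\{\|x-\theta\|\le\sigma,\ k\le y\le k+2\}.$$

Under the parameter $(\theta,\sigma^2)$, the density of the data in the coordinates $(x,y)$ is at least $\sigma^{-p}/C$ on this set. Also $\mu$ varies by a bounded factor on balls of radius $2$. Taking $\chi=J\sqrt\mu$ in (19), we find

$$I_{k+1}\le C\int(J^2+\|\nabla J\|^2)\mu\,d\theta\le C(1+\varepsilon^2Q_k+\varepsilon^2I_k)\le C\varepsilon^2I_k+Ce^{|k|/4}.$$

Lemma 3 and (11) give $I_k\le C_G(1+k^2)e^{\varepsilon|k|}$ for $k\le2/\varepsilon$. Hence $I=\sup_{k\le2/\varepsilon}e^{-|k|/4}I_k$ is finite. The recursion gives $I\le C\varepsilon^2I+C$, so $I\le C$ for large $n$. With (18), this proves (b).

(c) By (17) and Lemma 3,

$$|Z|\le Ce^{\varepsilon|y|}(1+|y|+h^*). \tag{20}$$

Together with (b), this proves (c) for $k\le1/\varepsilon$. If $y\ge k>1/\varepsilon$ and $0\le y'\le1$, then $Z(x,y')\le Z(x,y)\le j/\varepsilon\le2k$. So the remaining cases follow from the case $k=0$. ∎

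Part (c) gives $V\le C/n$. For $p=3$ this contradicts (15), since $p-\beta>1$.

Let $p=4$. Then $q=2$ and $p-\beta=8/(n+2)$, and (15) gives

$$W\to0,\qquad \liminf_{n\to\infty}\mathbf EZ^2\ge4. \tag{21}$$

By Lemma 6 and (17), $h$ and its first derivatives are bounded in $L^2$ on each compact subset of $R^4\times R$. By Rellich's theorem we may pass to a subsequence along which $j\to j_0\in[0,1]$ and $h\to h_0$ locally in $L^2$, with the first derivatives converging weakly. We may also arrange that $h(x,\cdot)\to h_0(x,\cdot)$ locally in $L^2$ for almost every $x$.

To identify $h_0$, note from (13) that

$$\nabla h=\rho\Big(\frac U{\|x\|}-\beta e^{\varepsilon y}\frac x{\|x\|^2}\Big).$$

Here $\rho\to j_0$ and $U\to0$ locally in $L^2$, while $\beta\to4$. Thus $\nabla h_0=-4j_0x/\|x\|^2$, and for some function $L$,

$$h_0(x,y)=-4j_0\log\|x\|+L(y)-j_0y^2/2 .$$

By (17), for almost every $x$ the nondecreasing functions $Z(x,\cdot)$ converge to $L'$ as distributions. It follows that $L$ is convex and that $Z\to L'$ almost everywhere.

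Since $\sigma(y)\to0$ locally uniformly, $h^*$ converges locally in $L^2$ to $\frac12\int_{y-1}^{y+1}|h_0(x,y')|\,dy'$. By (20), $Z^2$ is then uniformly integrable on compact sets. Lemma 6(c) makes the contribution to $\mathbf EZ^2$ from outside a large compact set uniformly small. Therefore

$$\mathbf EZ^2\to EL'(Y_0)^2. \tag{22}$$

In the same way, parts (a) and (b) of Lemma 6 and the normalization $\mathbf E\bar h(Y)=0$ give, for each fixed $u$,

$$\mathbf E\bar h(Y+u)\to EL(Y_0+u)-EL(Y_0)-j_0u^2/2 .$$

Let $R$ be the likelihood ratio of $ve^{\varepsilon u}\chi_n^2$ to $v\chi_n^2$. Then $\mathbf ER^2=[1-(e^{\varepsilon u}-1)^2]^{-n/2}$, which stays bounded as $n\to\infty$. Since $\mathbf EH^2\le W\to0$,

$$\omega(r,ve^{\varepsilon u})=\beta-e^{-\varepsilon u}\,\mathbf E(RH)\to4 .$$

So the right side of (16) tends to zero, and $L$ satisfies the hypothesis of Lemma 4. By (22), $\lim\mathbf EZ^2\le9\pi/8<4$. This contradicts (21), and proves the second main result.

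**THEOREM 3.** *There is an $n_0$ such that, for $n\ge n_0$ and $p=3$ or $4$, no proper prior on $(\theta,v)$ has a minimax Bayes estimator.*

Condition (1) holds for every $p\ge5$ once $n\ge11$. This gives the following consequence.

**COROLLARY.** *Let $p\ge3$ and $n\ge\max(n_0,11)$. A proper Bayes minimax estimator exists if and only if $p\ge5$.*

## 6. Remarks

For a sample of size $N\ge2$ from $N_p(\theta,vI)$ we have $n=p(N-1)$, and (1) becomes $(p-4)(N-1)>2$. By Theorem 2, the least such $N$ which admits a spherically symmetric proper Bayes minimax estimator is $4$ for $p=5$, $3$ for $p=6$, and $2$ for $p\ge7$. No sample size suffices for $p=3,4$.

Theorem 2 also covers the four pairs $(p,n)=(5,10),(6,6),(8,4),(12,3)$ at which the two sides of (1) are equal. As $n\to\infty$, the bound of Theorem 1 tends to $2(p-2)$, the known variance bound of [9].

We have not shown that (1) is necessary for nonspherical estimators when $n<n_0$. Among the pairs with $n\ge3$, this leaves only finitely many undecided. The case of a completely unknown covariance matrix is not treated here.
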